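# ON NONLINEAR MINIMAX ESTIMATION OF A LINEAR FUNCTIONAL OVER AN ELLIPSOID AND THE WICKSELL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear functional is estimated in Gaussian white noise over a bounded ellipsoid on which it is bounded. We prove that if the linear minimax risks of two such problems are ordered at all noise levels, then so are their minimax risks over all estimates, for every loss function. For quadratic loss, the gain of nonlinear estimates equals the maximal squared bias $b^2$ of the best linear estimate times a universal continuous functional of its weights. A function of $2N+1$ explicit linear estimates is minimax to within $Cb^2e^{-\sqrt N/16}$, where $C$ is an absolute constant. As an application, we find the second-order local minimax risk at a point in the Wicksell problem itself, for Sobolev perturbations of smoothness $\beta>1$ around a distribution with a positive Lipschitz density on $[0,1]$. The nonlinear term contains a universal constant $\kappa\in(0,3/2)$, for which no closed form is obtained.

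**Key words.** linear functional, nonlinear estimation, second-order minimax risk, Hilbert couple, Wicksell problem

## 1. Introduction

Suppose that the Fourier coefficients of an unknown function are observed in Gaussian white noise and lie in a known ellipsoid:

$$X_k=\theta_k+\varepsilon\xi_k,\qquad \theta\in\Theta=\Big\{\theta:\ \sum_k a_k^2\theta_k^2\le1\Big\}.\tag{1.1}$$

The quantity of interest is $L(\theta)=\sum_k s_k\theta_k$. With $s_k=k^\alpha$ it models the value at a point of the derivative of order $\alpha$.

Golubev and Enikeeva [8] studied the case $s_k=k^{-1/2}$, $a_k=(\pi k)^\beta/\sqrt P$. Here many estimates are minimax to the first order, so only the second term of the risk can distinguish between them. They showed that the minimax risk is

$$\varepsilon^2\Big[\frac1{2\beta}\log\frac P{\varepsilon^2}+\gamma-\log\pi+\rho+o(1)\Big],\qquad -\frac{\log\pi}\beta\le\rho\le0,\tag{1.2}$$

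where $\gamma$ is Euler's constant and $\rho$ is defined by another infinite-dimensional minimax problem. The upper bound for $\rho$ comes from linear estimates and the lower bound from a one-dimensional subproblem. They attributed the gap to nonlinear estimates and left the optimal ones undetermined.

The general theory has the same gap. Ibragimov and Khasminskii [12] found the linear minimax risk over symmetric convex sets. Donoho and Liu [4] and Donoho [3] showed that it is at most $5/4$ times the minimax risk. Sacks and Strawderman [15] showed that linear minimax estimates can be strictly improved. Renormalization [5] gives the dependence of the minimax risk on $\varepsilon$ in homogeneous problems, but leaves a separate unknown constant for each problem. These results do not say what the exact risk depends on, or what form an estimate attaining it can take.

The motivation of [8] was the Wicksell problem, in which a distribution of sphere sizes is recovered from a planar section. For estimation at a point, Groeneboom and Jongbloed [11] found the rate and Golubev and Levit [10] the first-order constant. Gili, Jongbloed, and van der Vaart [7] proved that the isotonic estimate is adaptive and efficient to the first order. Second-order smoothing under squared loss is studied in [9]. We know of no earlier determination of the second-order risk at a point in the sampling model.

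This paper describes the exact risk and the form of nearly minimax estimates for arbitrary ellipsoids. The main tool is Ameur's theorem [1] on interpolation of Hilbert spaces, which we use to compare statistical experiments. The description is uniform enough to resolve second-order terms, and this lets us treat the Wicksell problem directly.

## 2. Statement of the problem and main results

In (1.1) the index set is finite or countable, and the $\xi_k$ are independent $\mathcal N(0,1)$ variables. Throughout we assume that

$$\inf_k a_k>0,\qquad 0<\sum_k s_k^2a_k^{-2}<\infty.\tag{2.1}$$

Thus $\Theta$ is bounded and $L$ is bounded on $\Theta$. The minimax risk is

$$r(\varepsilon)=\inf_{\widehat L}\sup_{\theta\in\Theta}\mathbf E_\theta\big[\widehat L-L(\theta)\big]^2 .$$

The minimax linear estimate is $\sum h_ks_kX_k$, with weights $h_k=(1+\varepsilon^2a_k^2)^{-1}$ (see [8, Lemma 4]). Its maximal risk and maximal squared bias are

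$$\ell(\varepsilon)=\varepsilon^2\sum_k s_k^2h_k,\qquad b^2(\varepsilon)=\varepsilon^2\sum_k s_k^2h_k(1-h_k).$$

THEOREM 1. *Consider two problems satisfying* (2.1), *each with its own ellipsoid and functional.*

(i) *If $\ell_1(\varepsilon)\le\ell_2(\varepsilon)$ for all $\varepsilon>0$, then at every noise level the minimax risk of the first problem is at most that of the second. This holds for every nonnegative measurable loss $w(\widehat L-L)$, randomized estimates being allowed.*

(ii) *If $\ell_1(\varepsilon)\le\ell_2(\varepsilon)+D\varepsilon^2$ for all $\varepsilon>0$, then $r_1(\varepsilon)\le r_2(\varepsilon)+D\varepsilon^2$ for all $\varepsilon>0$.*

Define a probability measure on $[0,1]$ by

$$\nu_\varepsilon=\frac{\varepsilon^2}{b^2(\varepsilon)}\sum_k s_k^2h_k(1-h_k)\,\delta_{h_k}.$$

It records how the squared bias is distributed among the values of the weights.

THEOREM 2. *There is a unique weakly continuous functional $\mathcal G$ on the probability measures on $[0,1]$ such that*

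$$r(\varepsilon)=\ell(\varepsilon)-b^2(\varepsilon)\,\mathcal G(\nu_\varepsilon)$$

*for all problems satisfying* (2.1) *and all $\varepsilon>0$. It is nondecreasing in the stochastic order. Moreover, $\mathcal G(\delta_0)=0$, $\mathcal G(\delta_1)=\pi^2-1$, and $\mathcal G(\nu)>0$ for $\nu\ne\delta_0$.*

The substance of this theorem is the continuity. It holds without any bound on the dimension or on the ratio $\ell/b^2$, which tends to infinity in second-order problems.

Next we turn to the estimates. For an integer $N\ge1$ put

$$t_j=e^{j/\sqrt N},\qquad \theta_k^{(j)}=\frac{s_k}{t_j+\varepsilon^2a_k^2},\qquad |j|\le N.$$

Up to a factor, $\sum_k\theta_k^{(j)}X_k$ is the minimax linear estimate tuned to the noise level $\varepsilon/\sqrt{t_j}$. Let $r_N^+(\varepsilon)$ be the minimax risk over $\Theta$ among functions of these $2N+1$ statistics. Let $r_N^-(\varepsilon)$ be the minimax risk over the section of $\Theta$ by the span of the vectors $\theta^{(j)}$.

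THEOREM 3. *There is an absolute constant $C$ such that, under* (2.1), *for all $\varepsilon>0$ and $N\ge1$,*

$$r_N^-(\varepsilon)\le r(\varepsilon)\le r_N^+(\varepsilon)\le r_N^-(\varepsilon)+Ce^{-\sqrt N/16}\,b^2(\varepsilon).$$

So, to accuracy $\delta b^2$, both the minimax estimate and the least favorable prior come from an explicit problem of dimension $O(\log^2(1/\delta))$, whatever the ellipsoid.

For $0<p<2$ let $\kappa(p)$ be the value of $\mathcal G$ at the beta distribution with parameters $(p,2-p)$. Put $\kappa(0)=0$ and $\kappa(2)=\pi^2-1$. By Theorem 2, the function $\kappa(p)$ is continuous, nondecreasing, and positive for $p>0$. Write $\kappa=\kappa(1)$ for the value of $\mathcal G$ at the uniform distribution.

THEOREM 4. *Let* (2.1) *hold, and let $b(\lambda\varepsilon)/b(\varepsilon)\to\lambda^p$ as $\varepsilon\to0$ for every $\lambda>0$. Then $0\le p\le2$ and*

$$r(\varepsilon)=\ell(\varepsilon)-\big(\kappa(p)+o(1)\big)\,b^2(\varepsilon).$$

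*If $p<1$, then $r(\varepsilon)/\ell(\varepsilon)\to1-(1-p)\kappa(p)$. In expansion* (1.2),

$$\rho=-\frac{\kappa}{2\beta},\qquad 0<\kappa<\frac32 .$$

For $s_k=k^\alpha$ and $a_k=(\pi k)^\beta/\sqrt P$ with $\beta>\max(0,\alpha+\frac12)$, the hypothesis holds with $p=\min\{2,\,1-(2\alpha+1)/(2\beta)\}$. One function of one variable therefore gives the nonlinear correction for derivatives of all these orders. The correction is of the first order when $\alpha>-\frac12$ and of the second order otherwise. Since $2\log\pi>2.28$, neither bound for $\rho$ in (1.2) is sharp.

We now state the Wicksell problem. Let the squared radii of the spheres have a distribution function $F$ on $[0,1]$. The observed squared radii $Z_1,\dots,Z_n$ of the circles are independent, with density

$$g_F(y)=\frac1{2m_F}\int_y^1\frac{dF(x)}{\sqrt{x-y}},\qquad m_F=\int_0^1\sqrt x\,dF(x).$$

The inversion formula is

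$$1-F(x)=\frac{Ig_F(x)}{Ig_F(0)},\qquad Ig(x)=\int_x^1\frac{g(y)\,dy}{\sqrt{y-x}},\qquad Ig_F(0)=\frac\pi{2m_F}.\tag{2.2}$$

Fix $x_*\in(0,1)$ and a distribution $F_0$ with a positive Lipschitz density on $[0,1]$. Let $m_0$ and $g_0$ correspond to $F_0$, and let $G_0$ be the distribution function of $g_0$. With $e_k(u)=\sqrt2\cos\pi ku$, consider the local Sobolev class

$$g_\theta(y)=g_0(y)\Big[1+\sum_{k\ge1}\theta_ke_k(G_0(y))\Big],\qquad \Theta_n=\Big\{\theta:\ \sum_k(\pi k)^{2\beta}\theta_k^2\le P,\ \ \sum_k\theta_k^2\le n^{-4/5}\Big\}.$$

In this problem put

$$s_k=\frac{2m_0}\pi\int_0^1\Big[\frac{1-F_0(x_*)}{\sqrt y}-\frac{\mathbf 1\{y>x_*\}}{\sqrt{y-x_*}}\Big]e_k(G_0(y))\,g_0(y)\,dy,\tag{2.3}$$

$$\sigma^2=\frac{4m_0^2}{\pi^2}\Big[(1-F_0(x_*))^2g_0(0)+g_0(x_*)\Big],\qquad S=\sum_{k\ge1}\Big(s_k^2-\frac{\sigma^2}k\Big).$$

THEOREM 5. *Let $\beta>1$ and $P>0$. The series $S$ converges, and for large $n$ every $g_\theta$, $\theta\in\Theta_n$, corresponds to a distribution function $F_\theta$. As $n\to\infty$,*

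$$\inf_{\widehat F}\sup_{\theta\in\Theta_n}\mathbf E_\theta\big[\widehat F-F_\theta(x_*)\big]^2=\frac{\sigma^2}n\Big[\frac{\log(nP)-\kappa}{2\beta}+\gamma-\log\pi\Big]+\frac Sn+o\Big(\frac1n\Big).$$

This problem has non-Gaussian data, a nonlinear functional, and two singularities, one of them at the boundary. The constant $\kappa$ is nevertheless the same as in Theorem 4. The estimates in the proof use $F_0$, $\beta$, and $P$; adaptation is not considered.

## 3. Comparison of ellipsoids

In sections 3 and 4, $C$ denotes absolute constants.

**3.1. A standard form.** Put $\zeta_k=a_k\theta_k$, $Y_k=a_kX_k$, $x_k=\varepsilon^2a_k^2$, and $c_k=s_k/a_k$. The problem becomes that of estimating $\langle c,\zeta\rangle$ from

$$Y_k=\zeta_k+\sqrt{x_k}\,\xi_k,\qquad\|\zeta\|\le1,\tag{3.1}$$

where $0\ne c\in l_2$ and $\inf x_k>0$. We also allow $x_k=\infty$, meaning that $Y_k$ is not observed. Denote the minimax risk by $R$, and write

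$$h_k=\frac1{1+x_k},\qquad d_k=c_k(1-h_k),\qquad b=\|d\|,\qquad\nu=b^{-2}\sum_k d_k^2\delta_{h_k}.$$

These agree with the notation of section 2.

For $t>0$ let $\varphi(t)=t\sum c_k^2x_k/(t+x_k)$. In the original problem $\varphi(t)=t\,\ell(\varepsilon/\sqrt t)$. Optimization in each coordinate gives

$$\varphi(t)=\inf_w\Big\{t\|c-w\|^2+\sum_k x_kw_k^2\Big\}=t\sup_u\Big\{2\langle c,u\rangle-\|u\|^2-t\sum_k\frac{u_k^2}{x_k}\Big\}.\tag{3.2}$$

Direct calculation also gives

$$\varphi(t)-\varphi(1)=b^2H_\nu(t),\qquad H_\nu(t)=\int_0^1\frac{t-1}{1+(t-1)y}\,d\nu(y).\tag{3.3}$$

In particular, $\varphi$ is concave and $\varphi'(1)=b^2$. We call $\Delta=\varphi(1)-R$ the gain. Multiplying $c$ by a constant changes neither $\Delta/b^2$ nor $\nu$.

**3.2. The comparison principle.** We need the following case of Ameur's theorem [1]. *Let $x^{(1)},x^{(2)}$ be finite-valued positive sequences, and let $c^{(1)},c^{(2)}\in l_2$. If the infima in* (3.2) *satisfy $\varphi_1(t)\le\varphi_2(t)$ for all $t>0$, then there is a linear operator $A$ such that $Ac^{(2)}=c^{(1)}$ and, for all $w$,*

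$$\|Aw\|\le\|w\|,\qquad\sum_k x_k^{(1)}(Aw)_k^2\le\sum_k x_k^{(2)}w_k^2.\tag{3.4}$$

The real case follows from the complex one by taking the real part of $A$.

LEMMA 1. *Consider two problems* (3.1) *with all $x_k$ finite. If $\varphi_1\le\varphi_2$, then their minimax risks are ordered in the same way for every loss. If $\varphi_1\le\varphi_2+D$, then $R_1\le R_2+D$.*

*Proof.* Let $\varphi_1\le\varphi_2$, and let $Y$ be observed in the first problem. The Gaussian sequence $\sum_lA_{lk}Y_l$ has mean $A^*\zeta$. By (3.4) its covariance matrix is dominated by $\operatorname{diag}(x^{(2)})$. Add an independent centered Gaussian sequence with the complementary covariance. The result is an observation from the second problem with parameter $A^*\zeta$, and

$$\|A^*\zeta\|\le1,\qquad\langle c^{(2)},A^*\zeta\rangle=\langle c^{(1)},\zeta\rangle .$$

Any estimate for the second problem thus gives an estimate for the first, whose error at $\zeta$ has the law of the original error at $A^*\zeta$. This proves the first assertion.

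Now let $\varphi_1\le\varphi_2+D$. Since $0\le\varphi_i(t)\le t\|c^{(i)}\|^2$, we have $D\ge0$. Take $D'>D$ and $K>0$ with $D'K/(K+1)\ge D$. Add to the second problem a coordinate with variance $x_0$ and coefficient $c_0=\sqrt{D'/x_0}$. This increases $\varphi_2(t)$ by $D't/(t+x_0)$.

For $t\ge Kx_0$ the increase is at least $D$. For $t\le Kx_0$ it is at least $D't/((K+1)x_0)$, which exceeds $t\|c^{(1)}\|^2$ if $x_0$ is small. By the first assertion, $R_1$ is at most the risk of the enlarged problem. That risk is at most $R_2+D'$, since $c_0Y_0$ is an independent unbiased estimate of $c_0\zeta_0$ with variance $D'$. It remains to let $D'\downarrow D$. ∎

Theorem 1 follows from Lemma 1 and the relation $\varphi(t)=t\,\ell(\varepsilon/\sqrt t)$.

**3.3. Perturbation of the weights.** Lemma 1 requires an inequality for all $t$. The next lemma will allow us to disregard very small and very large $t$.

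LEMMA 2. *Let two problems* (3.1) *have the same vector $d$, with $\|d\|=1$, and let their weights satisfy $\sup_k|h_k-h'_k|\le\delta$. Then $|\Delta-\Delta'|\le C\delta^{1/16}$.*

*Proof.* We keep $d$ fixed and vary $x$, so that $c_k=d_k(1+1/x_k)$. Put $W=\sum d_k\xi_k/\sqrt{x_k}$ and $v=\mathbf EW^2$. Then $\varphi(1)=v+1$.

Write an estimate as $\sum c_kh_kY_k+\psi(Y)$. Its error is $W+\psi-\langle d,\zeta\rangle$. Truncating $\psi$ at $\pm M$ does not increase the loss when $|W|\le M-1$, and it makes the loss at most $(M+1+|W|)^2$ everywhere. Hence bounded $\psi$ suffice.

For bounded $\psi$ we have $\mathbf E_\zeta W\psi=\partial\,\mathbf E_\zeta\psi$, where $\partial$ is the derivative in $\zeta$ along $d$. Therefore

$$Q(x):=1-\Delta=R-v=\inf_\psi\sup_{\|\zeta\|\le1}q(\psi,\zeta),\qquad q(\psi,\zeta)=2\,\partial\,\mathbf E_\zeta\psi+\mathbf E_\zeta\big(\psi-\langle d,\zeta\rangle\big)^2.\tag{3.5}$$

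We establish five properties of $Q$.

(a) *$Q$ is nondecreasing in $x$, and $|Q|\le8$.* Averaging $\psi$ over artificially added noise preserves $\mathbf E_\zeta\psi$ and does not increase the second term of $q$. This gives the monotonicity. For finite $x_k$, the van Trees bound [8, Theorem 2] reads $R\ge\sum c_k^2x_k/(1+\pi^2x_k)$, whence $0\le\Delta\le\pi^2-1$. Monotonicity extends this to infinite $x_k$.

(b) *Coordinates with a common value of $x_k$ can be merged into one, whose $d^2$ is the sum of their $d_k^2$.* After a rotation only one of them has $d_k\ne0$. The others can be ignored for an upper bound and set to zero for a lower bound.

(c) *Let $0<\tau\le1$. For the variances $(1+\tau)^2x$, and hence also for the variances $x$, there is a bounded $\psi$ such that*

$$2\,\partial\,\mathbf E_\zeta\psi+\mathbf E_\zeta(\psi-z)^2\le Q(x)+C\tau\quad\text{if }\ \|\zeta\|\le1+\tau,\ \ |z-\langle d,\zeta\rangle|\le\tau.\tag{3.6}$$

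Put $\lambda=1+\tau$. Choose a bounded $g$ with $\sup_{\|\zeta\|\le1}q(g,\zeta)\le Q(x)+\tau$ for the variances $x$, and set $\psi(Y)=\lambda^{-2}g(Y/\lambda)$. With $z'=\langle d,\zeta\rangle/\lambda$ we have $|\lambda^{-2}z'-z|\le4\tau$. The inequality $(u+w)^2\le\lambda u^2+\lambda w^2/\tau$ gives

$$(\psi-z)^2\le\lambda^{-3}(g-z')^2+32\tau .$$

The derivative term is also multiplied by $\lambda^{-3}$. So the left-hand side of (3.6) is at most $\lambda^{-3}q(g,\zeta/\lambda)+32\tau$, and (3.6) follows because $|Q|\le8$.

(d) *Let $x_1=\eta\le\frac12$ and $x_k\ge\eta$ for all $k$. If $x'$ is obtained by lowering $x_1$ to $\eta_0\in(0,\eta)$, then $Q(x)\le Q(x')+C\eta^{1/4}$.*

Take $\tau=\eta^{1/4}$ and the function $\psi$ given by (c) for the variances $x'$. In the problem with variances $x$, write

$$Y_1=\zeta_1+U+\sqrt{\eta_0}\,\xi',$$

where $U\sim\mathcal N(0,\eta-\eta_0)$ and $\xi'\sim\mathcal N(0,1)$ are independent. Given $U$, this is the problem $x'$ with $\zeta_1$ shifted by $U$. The corresponding variable $W'$ satisfies

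$$W-W'=\frac{d_1}\eta\Big[U-(\eta-\eta_0)\frac{\xi'}{\sqrt{\eta_0}}\Big].$$

Put $\Lambda=\psi(Y)-\langle d,\zeta\rangle$. By (3.6), on the event $|U|\le\tau$,

$$\mathbf E[\Lambda^2+2W'\Lambda\mid U]\le Q(x')+C\tau .$$

Let $\chi(u)$ equal $1$ for $|u|\le\tau/2$, equal $0$ for $|u|\ge\tau$, and be linear in between. The function $m(u)=\mathbf E[\Lambda\mid U=u]$ has derivative $\mathbf E[\xi'\Lambda\mid U=u]/\sqrt{\eta_0}$. Gaussian integration by parts in $U$ therefore gives

$$\mathbf E\big[\chi^2(U)(W-W')\Lambda\big]=\frac{2d_1(\eta-\eta_0)}\eta\,\mathbf E\big[\chi(U)\chi'(U)\Lambda\big].$$

Write $J^2=\mathbf E\chi^2(U)(\Lambda+W)^2$ and $\omega^2=\mathbf E\chi'(U)^2$. Expanding the square and using the last two displays, we get

$$J^2\le\big(Q(x')+C\tau\big)\mathbf E\chi^2(U)+v+4\omega\,(J+\sqrt v).$$

Here $v\le1/\eta$. Since $\tau^2/\eta=\eta^{-1/2}$, both $\omega$ and $\mathbf P\{\chi(U)<1\}$ vanish faster than any power of $\eta$, uniformly in $\eta_0$. Consequently $J^2\le v+Q(x')+C\tau$.

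Finally, truncate $\psi$ at $\pm(1+1/\eta)$. The loss does not increase on the event $\{\chi(U)=1,\ |W|\le1/\eta\}$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(\eta)$ to the risk. This proves (d).

(e) *Let $x_1=\eta^{-3}$ and $x_k\ge\eta$ for all $k$, where $\eta\le\frac12$. If $x'$ is obtained by raising $x_1$ to $\infty$, then $Q(x')\le Q(x)+C\eta^{1/2}$.*

The pointwise minimum of the densities of $Y_1$ over $|\zeta_1|\le1$ has integral at least $1-\eta^{3/2}$. Replace $Y_1$ by an artificial variable whose density is proportional to this minimum. The risk of any estimate grows by a factor of at most $(1-\eta^{3/2})^{-1}$, and $R\le2/\eta$. Passing from $x$ to $x'$ changes $c_1$ and $v$ by at most $\eta^3$. This proves (e).

We now combine these properties. Let $x_k^+=\max(x_k,\eta)$ and $\bar x_k=\min(x_k^+,\eta^{-3})$. By (a), $Q(x)$ lies between $Q(x^+)$ and the value obtained by lowering every $x_k<\eta$ to $\inf_k x_k$. By (b) and (d), these two values differ by at most $C\eta^{1/4}$. In the same way, (a), (b), and (e) compare $Q(x^+)$ with $Q(\bar x)$. Thus

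$$|Q(x)-Q(\bar x)|\le C\eta^{1/4}.$$

On $[\eta,\eta^{-3}]$ we have $|d\log x/dh|=(1+x)^2/x\le4\eta^{-3}$. For the two problems of the lemma, take $\eta=\delta^{1/4}$. Then $|\log\bar x_k-\log\bar x'_k|\le4\eta$, so $|Q(\bar x)-Q(\bar x')|\le C\eta$ by (a) and (c). This proves the lemma for small $\delta$. For other $\delta$ it follows from $|Q|\le8$. ∎

**3.4. Continuity of the gain.**

LEMMA 3. *For any two problems* (3.1) *and any $0<\eta\le\frac13$,*

$$\Big|\frac{\Delta_1}{b_1^2}-\frac{\Delta_2}{b_2^2}\Big|\le C\eta^{1/16}+2\max_{\eta\le t\le1/\eta}\big|H_{\nu_1}(t)-H_{\nu_2}(t)\big|.$$

*Proof.* Assume $b_1=b_2=1$. In each problem keep $d$ and replace the weights by

$$\tilde h_k=\frac{\eta+(1-\eta)h_k}{1+\eta}.$$

Since $|\tilde h_k-h_k|\le\eta$, Lemma 2 shows that the gains change by at most $C\eta^{1/16}$. All the new variances are finite. By Lemma 1 and (3.3), the new gains differ by at most $\sup_{t>0}|H_{\tilde\nu_1}(t)-H_{\tilde\nu_2}(t)|$. Substitution in (3.3) shows that

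$$H_{\tilde\nu}(t)=\frac{1+\eta}{1-\eta}\,H_\nu\Big(\frac{t+\eta}{1+\eta t}\Big).$$

The factor is at most $2$, and the argument lies in $[\eta,1/\eta]$ for every $t>0$. ∎

*Proof of Theorem 2.* Lemma 3 shows that $\Delta/b^2$ depends only on $\nu$. Call it $\mathcal G(\nu)$. Every finitely supported probability measure on $(0,1)$ arises from a problem (1.1), and these measures are weakly dense. Weak convergence of $\nu$ implies uniform convergence of $H_\nu$ on each interval $[\eta,1/\eta]$. By Lemma 3, $\mathcal G$ has a unique continuous extension to all probability measures on $[0,1]$.

Two stochastically ordered measures can be approximated by measures with $m$ atoms of mass $1/m$ in $(0,1)$, ordered atom by atom. Monotonicity therefore follows from (a).

If nothing is observed, then $R=\|c\|^2$, so $\mathcal G(\delta_0)=0$. For one coordinate with $c=1$ and $x\to0$, the theorem of Bickel [2] and Levit [13] gives $R=x-\pi^2x^2+o(x^2)$. Hence $\mathcal G(\delta_1)=\pi^2-1$.

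For positivity we perturb the linear estimate, in the spirit of [15]. Any $\nu\ne\delta_0$ stochastically dominates the measure of a problem with two coordinates, in which $\|d\|=1$, $d_1>0$, $x_1<\infty$, and $x_2=\infty$. In that problem take $\psi=\lambda\sin(\pi Y_1/(2d_1))$. With $u=\pi\zeta_1/(2d_1)$, formula (3.5) gives

$$q(\psi,\zeta)\le\langle d,\zeta\rangle^2+2\lambda\,e^{-\pi^2x_1/(8d_1^2)}\Big[\frac\pi2\cos u-\langle d,\zeta\rangle\sin u\Big]+\lambda^2 .$$

On the unit disk the first term equals $1$ only at $\zeta=\pm d$, and there the bracket equals $-1$. By compactness, $\sup_\zeta q(\psi,\zeta)<1$ for small $\lambda>0$. Thus $\mathcal G(\nu)>0$. ∎

## 4. Reduction to finitely many statistics

**4.1. An upper and a lower bound.** We work in the form (3.1), with $b=1$. Products and functions of sequences are taken coordinatewise. Put

$$\mathcal U=\operatorname{span}\Big\{\frac{cx}{t_j+x}\Big\},\qquad\mathcal W=\operatorname{span}\Big\{\frac c{t_j+x}\Big\},\qquad|j|\le N.$$

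The risk $r_N^-$ corresponds to the restriction $\zeta\in\mathcal U$. The risk $r_N^+$ corresponds to observing only $\langle w,Y\rangle$, $w\in\mathcal W$. Clearly $r_N^-\le R\le r_N^+$.

Both restricted problems again have the form (3.1). For the first, choose an orthonormal basis of $\mathcal U$ that diagonalizes $\sum u_k^2/x_k$, and pass to sufficient statistics. For the second, choose an orthonormal basis of $\mathcal W$ that diagonalizes $\sum x_kw_k^2$. If $c\notin\mathcal W$, add one unobserved coordinate along the component of $c$ orthogonal to $\mathcal W$.

Let $\varphi^-$ and $\varphi^+$ be the functions $\varphi$ of these two problems. They are given by the supremum in (3.2) over $u\in\mathcal U$ and the infimum in (3.2) over $w\in\mathcal W$, respectively. In particular, $\varphi^-\le\varphi\le\varphi^+$.

**4.2. The distance between the bounds.** The interpolation formula in the next proof is familiar from rational Krylov methods [6]. The choice of geometric nodes goes back to Newman [14].

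LEMMA 4. *Let $B(t)=\prod_{0<|j|\le N}(t-t_j)/(t+t_j)$. Then for all $t>0$,*

$$\varphi^+(t)-\varphi^-(t)\le\frac{(t-1)^2}t\,B^2(t).$$

*Proof.* By continuity we may assume that $t$ is not a node. Put $E(z)=zB(z)/(1+z)$, and define a rational function $g$ by

$$1-(t+z)g(z)=\frac{E(z)}{E(-t)}=\frac{t-1}t\,B(t)E(z).$$

The function $g$ vanishes at infinity, and its only poles are simple poles at the points $-t_j$, $|j|\le N$. It is therefore a linear combination of the functions $1/(t_j+z)$. Hence $u=cx\,g(x)\in\mathcal U$ and $w=tc\,g(x)\in\mathcal W$.

These vectors satisfy $\sum x_kw_k^2=t^2\sum u_k^2/x_k=t\langle u,w\rangle$. Inserting them in (3.2), we obtain

$$\varphi^+(t)-\varphi^-(t)\le t\|c-u-w\|^2=\frac{(t-1)^2}t\,B^2(t)\sum_k c_k^2E^2(x_k).$$

Since $|B|\le1$ on $(0,\infty)$, the last sum is at most $\|d\|^2=1$. ∎

*Proof of Theorem 3.* By Lemma 4, the functions $\varphi^-$, $\varphi$, and $\varphi^+$ have the same value and derivative at $t=1$. So the three problems have the same linear risk, and all have $b=1$. Thus $r_N^+-r_N^-$ is the difference of two gains. The gains are bounded, so we may assume $N\ge2$.

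Let $|\log t|\le\sqrt N$. At least $\sqrt N-2$ nodes with $j\ne0$ satisfy $|\log(t/t_j)|\le1$. Each contributes to $|B(t)|$ a factor of at most $\tanh\frac12<\frac12$. Therefore

$$\varphi^+(t)-\varphi^-(t)\le16\,(e/4)^{\sqrt N}.$$

Now apply (3.3) and Lemma 3 with $\eta=e^{-\sqrt N}$. ∎

## 5. The asymptotic behavior of the minimax risk

LEMMA 5. *Suppose that along a sequence of problems* (3.1) *we have $\varphi'(t)/\varphi'(1)\to t^{-p}$ for all $t>0$. Then $0\le p\le2$ and $\Delta/b^2\to\kappa(p)$.*

*Proof.* By (3.3), every weak limit point $\nu$ of the corresponding measures satisfies

$$\int_0^1\frac{d\nu(y)}{(1+(t-1)y)^2}=t^{-p}.$$

Expanding in powers of $1-t$, we find that its $j$th moment is $p(p+1)\cdots(p+j-1)/(j+1)!$. The first moment is $p/2$, so $0\le p\le2$. These are the moments of the beta distribution with parameters $(p,2-p)$, or of $\delta_0$ and $\delta_1$ when $p=0$ and $p=2$. The assertion follows from the continuity of $\mathcal G$. ∎

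*Proof of Theorem 4.* The first assertion follows from Lemma 5, because $\varphi'(t)=b^2(\varepsilon/\sqrt t)$. If $p<1$, Karamata's theorem gives

$$\ell(\varepsilon)=\varepsilon^2\int_0^{\varepsilon^{-2}}b^2(u^{-1/2})\,du\sim\frac{b^2(\varepsilon)}{1-p},$$

which proves the second.

Now let $s_k=k^{-1/2}$ and $a_k=(\pi k)^\beta/\sqrt P$. Sums over $k$ with the weight $1/k$ are Riemann sums for integrals with respect to $dx/(2\beta x)$, where $x=\varepsilon^2a_k^2$. In particular $b^2(\varepsilon)\sim\varepsilon^2/(2\beta)$, so $p=1$. The linear risk is given by (1.2) with $\rho=0$ (see [8, (4.12)]). Hence $\rho=-\kappa/(2\beta)$, and $\kappa>0$ by Theorem 2.

To bound $\kappa$ from above, we split the ellipsoid as in [8, section 4.4]. Fix $y>0$ and impose the two constraints

$$\sum_{x_k\le y}a_k^2\theta_k^2\le\frac15,\qquad\sum_{x_k>y}a_k^2\theta_k^2\le\frac45 .$$

Posterior variances add under product priors, so $r(\varepsilon)$ is at least the sum of the two resulting minimax risks. To the first we apply the van Trees bound. The second is at least $4/5$ of its linear minimax risk [3]. Thus

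$$\frac{r(\varepsilon)}{\varepsilon^2}\ge\sum_{x_k\le y}\frac1{k(1+5\pi^2x_k)}+\frac45\sum_{x_k>y}\frac1{k(1+5x_k/4)}.$$

Subtracting this from $\ell(\varepsilon)/\varepsilon^2$ and passing to the limit, we get

$$\begin{aligned}\kappa&\le\int_0^y\Big[\frac1{1+x}-\frac1{1+5\pi^2x}\Big]\frac{dx}x+\int_y^\infty\Big[\frac1{1+x}-\frac{4/5}{1+5x/4}\Big]\frac{dx}x\\&=\log\Big(5\pi^2+\frac1y\Big)-\frac45\log\Big(1+\frac4{5y}\Big).\end{aligned}$$

For $y=1/250$ the right-hand side is less than $5.71-4.24<3/2$. ∎

## 6. Estimation in the Wicksell problem

In this section $a_k=(\pi k)^\beta/\sqrt P$, the $s_k$ are given by (2.3), and $M=\log n$. The letter $\lambda$ denotes positive constants that may change from line to line. Put

$$f=\sum_k\theta_ke_k,\qquad L_n(\theta)=\sum_{k\le\sqrt n}s_k\theta_k,\qquad\rho_n=\sigma^2\Big[\frac{\log(nP)-\kappa}{2\beta}+\gamma-\log\pi\Big]+S.$$

The variables $U_i=G_0(Z_i)$ have density $1+f$ on $[0,1]$.

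**6.1. The associated Gaussian problems.** We use two Gaussian problems of estimating $\sqrt nL_n(\theta)$, both with $\varepsilon^2=1/n$ and with coordinates $k\le\sqrt n$. Problem A has the ellipsoid coefficients $a_k^2$. Problem B has the coefficients $a_k^2+n/M^2$.

LEMMA 6. *We have $s_k=O(k^{-1/2})$, and the series $S$ converges. In both problems* A *and* B, *$b^2\to\sigma^2/(2\beta)$ and the minimax risk is $\rho_n+o(1)$.*

*Proof.* Substitute $u=G_0(y)$ in (2.3), and let $u_*=G_0(x_*)\in(0,1)$. Then $s_k$ is the $k$th cosine coefficient of

$$A_0u^{-1/2}-A_1(u-u_*)^{-1/2}\mathbf 1\{u>u_*\}+\Omega(u),$$

where

$$A_0=\frac{2m_0}\pi(1-F_0(x_*))\sqrt{g_0(0)},\qquad A_1=\frac{2m_0}\pi\sqrt{g_0(x_*)}.$$

The remainder $\Omega$ has bounded variation. Indeed, $g_0$ is positive and locally Lipschitz on $[0,1)$. So, just to the right of $u_*$, the ratio $(y-x_*)/(u-u_*)$ is a positive Lipschitz function of $u$, and $\Omega'(u)=O((u-u_*)^{-1/2})$. The same argument applies at zero. Elsewhere $\Omega$ is a finite sum of bounded monotone functions.

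The Fresnel integral now gives

$$s_k=k^{-1/2}\Big[A_0-\sqrt2A_1\cos\Big(\pi ku_*+\frac\pi4\Big)\Big]+O(k^{-1}).$$

Since $A_0^2+A_1^2=\sigma^2$, the series $S$ converges by Dirichlet's test.

By Abel summation and the expansion of the linear risk used in section 5, for each $t>0$,

$$\sum_{k\ge1}\frac{ts_k^2}{t+a_k^2/n}=\sigma^2\Big[\frac{\log(ntP)}{2\beta}+\gamma-\log\pi\Big]+S+o(1).\tag{6.1}$$

Omitting the terms with $k>\sqrt n$ changes this sum by $O(n^{1-\beta})$. Adding $M^{-2}$ to the denominators changes it by $O(M^{-2}\log n)$. So in both problems $\varphi(t)$ has the expansion (6.1), and

$$\varphi(t)-\varphi(1)\to\frac{\sigma^2}{2\beta}\log t .$$

Since $\varphi$ is concave, it follows that $\varphi'(t)\to\sigma^2/(2\beta t)$. It remains to apply Lemma 5 with $p=1$. ∎

LEMMA 7. *For large $n$, every $g_\theta$ with $\theta\in\Theta_n$ corresponds to a distribution function $F_\theta$. Uniformly on $\Theta_n$, we have $\|f\|_\infty=O(n^{-\lambda})$ and*

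$$F_\theta(x_*)=F_0(x_*)+L_n(\theta)+O(n^{-1/2-\lambda}).$$

*Proof.* Choose $\alpha'\in(\frac12,1)$ and $\beta'$ with $\alpha'+\frac12<\beta'<\beta$. The Hölder norm of $f$ of order $\alpha'$ is at most

$$C\sum_k k^{\alpha'}|\theta_k|\le C\Big(\sum_k k^{2\beta'}\theta_k^2\Big)^{1/2}\le C\|\theta\|^{1-\beta'/\beta}=O(n^{-\lambda}).$$

The same bound holds for $\tilde f=f\circ G_0$. If $f$ is a finite sum, then

$$\frac d{dx}I(g_0\tilde f)(x)=\tilde f(x)\,(Ig_0)'(x)+\frac12\int_x^1g_0(y)\,\frac{\tilde f(y)-\tilde f(x)}{(y-x)^{3/2}}\,dy.$$

Thus $I(g_0\tilde f)$ has Lipschitz constant $O(n^{-\lambda})$. By uniform convergence this holds for every $\theta\in\Theta_n$.

The derivative $(Ig_0)'=-\pi F_0'/(2m_0)$ is negative and bounded away from zero. Hence, for large $n$, $Ig_\theta$ decreases to zero on $[0,1]$, and $F_\theta=1-Ig_\theta/Ig_\theta(0)$ is a distribution function. By (2.2) and the injectivity of $I$, the probability densities $g_{F_\theta}$ and $g_\theta$ are proportional, and so they are equal.

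Formula (2.2) also gives

$$F_\theta(x_*)-F_0(x_*)=\frac{L(\theta)}{1+I(g_0\tilde f)(0)/Ig_0(0)}.$$

The kernels of $L(\theta)$ and $I(g_0\tilde f)(0)$ belong to $\mathbf L_{3/2}$. Both quantities are therefore bounded by

$$C\|f\|_3\le C\|f\|_2^{2/3}\|f\|_\infty^{1/3}=O(n^{-4/15}).$$

So $F_\theta(x_*)-F_0(x_*)=L(\theta)+O(n^{-8/15})$. Finally, $|L(\theta)-L_n(\theta)|=O(n^{-\beta/2})$ by the Cauchy–Schwarz inequality. ∎

Since $\rho_n=O(\log n)$, Lemma 7 and the triangle inequality reduce Theorem 5 to the following assertion: the minimax risk of estimating $\sqrt nL_n(\theta)$ over $\Theta_n$ from $U_1,\dots,U_n$ is $\rho_n+o(1)$.

Fix $N$. Let $w=(w_1,\dots,w_m)$, $m\le2N+1$, be orthonormal functions in the span of $e_k$, $k\le\sqrt n$. Then $|w|=O(n^{1/4})$. Put

$$T=n^{-1/2}\sum_{i=1}^nw(U_i),\qquad\tau_\theta=\mathbf E_\theta T=\sqrt n\int_0^1wf\,du.$$

The corresponding statistic in the Gaussian model has the law $\mathcal N(\tau_\theta,\mathrm{Id})$.

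Uniformly on $\Theta_n$, the vector $w(U_i)$ has covariance $\mathrm{Id}+O(n^{-\lambda})$ and third absolute moment $O(n^{1/4})$. Let $J(z)$ be a function whose second and third derivatives are $O(M^K(1+|z|))$ for a fixed $K$. Replace the centered summands of $T$ one at a time by $\mathcal N(0,\mathrm{Id}/n)$ vectors, as in Lindeberg's method. Taylor's formula gives

$$\mathbf E_\theta J(T-\tau_\theta)-\mathbf EJ(\xi)=O\big(M^K(n^{-\lambda}+n^{-1/4})\big)=o(1),\qquad\xi\sim\mathcal N(0,\mathrm{Id}).\tag{6.2}$$

Let $\omega_N$ bound the error term of Theorem 3 in problems A and B. By Lemma 6, we can take $\omega_N$ independent of $n$, with $\omega_N\to0$ as $N\to\infty$.

**6.2. An upper bound.**

LEMMA 8. *There is an estimate of $\sqrt nL_n(\theta)$ whose risk on $\Theta_n$ is at most $\rho_n+\omega_N+o(1)$.*

*Proof.* Apply Theorem 3 to problem A, and let $w$ be an orthonormal basis of the span of the functions $\sum_k\theta_k^{(j)}e_k$. We obtain an estimate $\delta(T)$ whose maximal risk in the Gaussian model is at most $\rho_n+\omega_N+o(1)$.

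The minimax linear estimate has the form $\langle l,T\rangle$, with $|l|^2=O(\log n)$ and bounded bias. Write $\delta(T)=\langle l,T\rangle+\psi(T)$. As in the proof of Lemma 2, truncating $\psi$ at $\pm M$ adds only $o(1)$ to the Gaussian risk.

After this truncation, put $\mu=1-M^{-2}$ and smooth the estimate:

$$\tilde\delta(z)=\mu^{-1}\,\mathbf E\,\delta\big(\mu z+\sqrt{1-\mu^2}\,\xi\big)=\langle l,z\rangle+\tilde\psi(z).$$

By Jensen's inequality, the Gaussian risk of $\tilde\delta$ at $\theta$ is at most $\mu^{-2}$ times that of $\delta$ at $\mu\theta$. The maximal risk thus grows by $O(M^{-2}\log n)=o(1)$.

The function $\tilde\psi$ and its first three derivatives are bounded by a fixed power of $M$. Hence (6.2) applies to $J(z)=[\tilde\delta(\tau_\theta+z)-\sqrt nL_n(\theta)]^2$, and $\tilde\delta(T)$ has the required risk in the sampling model. ∎

The resulting estimate of $F(x_*)$ is $F_0(x_*)+\tilde\delta(T)/\sqrt n$.

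**6.3. A lower bound.**

LEMMA 9. *Every estimate of $\sqrt nL_n(\theta)$ has maximal risk on $\Theta_n$ at least $\rho_n-\omega_N-o(1)$.*

*Proof.* The ellipsoid of problem B lies in the ball $\|\theta\|\le M/\sqrt n$, and so it lies in $\Theta_n$ for large $n$. By Theorem 3 it has a section of dimension at most $2N+1$ whose Gaussian minimax risk is at least $\rho_n-\omega_N-o(1)$.

Let $w$ be an orthonormal basis of this section. On it $f=\langle\tau,w\rangle/\sqrt n$ with $|\tau|\le M$, and $|\sqrt nL_n(\theta)|=O(M^{3/2})$. Take a least favorable prior for the Gaussian problem on this compact set. Let $V(z)$ be the Gaussian posterior variance of $\sqrt nL_n(\theta)$ given $T=z$. The function $V$ and its first three derivatives are polynomials in posterior moments, so they are bounded by a fixed power of $M$.

In the sampling model, put $\widehat\Sigma=n^{-1}\sum_iw(U_i)w(U_i)^{\mathsf T}$. Uniformly on the section, its mean is $\mathrm{Id}+O(Mn^{-1/4})$ and its entries have variances $O(n^{-1/2})$. Hence $\|\widehat\Sigma-\mathrm{Id}\|\le n^{-1/8}$ with probability $1-O(n^{-1/4})$. On this event, uniformly in $|\tau|\le M$,

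$$\sum_{i=1}^n\log\Big(1+\frac{\langle\tau,w(U_i)\rangle}{\sqrt n}\Big)=\langle\tau,T\rangle-\frac{|\tau|^2}2+O(M^3n^{-1/8}).$$

The posterior given the sample then has density $1+O(n^{-\lambda})$ with respect to the Gaussian posterior given $T$. So the posterior variance is $V(T)+o(1)$.

Off this event both posterior variances are $O(M^3)$. The Bayes risk in the sampling model is therefore $\mathbf EV(T)+o(1)$. By (6.2) it differs from the Gaussian Bayes risk by $o(1)$. ∎

Theorem 5 follows from Lemmas 6–9 on letting first $n$ and then $N$ tend to infinity.
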